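# A Short Proof of the Complexity of Finding Succinct Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liberatore determined the complexity of deciding whether a QBF, a planning instance, or an LTL formula has a solution that circuits describe within a size bound given in unary. We give a simpler proof of this classification. Its longest case, the PSPACE-hardness for LTL, comes down to one recurrence and a one-paragraph induction, with no marker variables and no case distinction on quantifiers. The upper bounds follow by direct evaluation, without translating circuits into formulae or deciding LTL satisfiability.

## 1 Introduction

The solutions of many reasoning problems are too large to be written down. This happens in two typical ways:

1. the solution is a tree, such as a winning strategy for a quantified boolean formula (QBF);
2. the solution is a sequence, such as a plan or a model of a formula of linear temporal logic (LTL).

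A large solution may still have a small description. The list $0,1,\ldots,2^n-1$ is described by the identity circuit, which maps a position to its entry. It is also described by an incrementer, which maps an entry to the following one. Liberatore [Lib05] asked how hard it is to tell whether an instance has a solution with such a description of size at most $k$. His main result, spread over Theorems 6, 7, 18, 19, 24 and 25 of that paper, is the following classification.

**Theorem 1 (Liberatore)** *If $k$ is given in unary, deciding the existence of a succinct solution of size at most $k$ has the following complexity.*

| Problem | Representation | Complexity |
|---|---|---|
| QBF | directional | $\Sigma_2^p$-complete |
| planning | time/state | $\Sigma_2^p$-complete |
| planning | next state, time/action, or next action | PSPACE-complete |
| LTL | time/state or next state | PSPACE-complete |

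We prove all of this theorem. The difficult row is the last one: the formula must encode a PSPACE-hard question, and yet every state of its model must be easy to compute from its position. Liberatore achieves this by evaluating a QBF with nested until operators along a binary counter, and we keep that plan. The idea of evaluating a QBF along a list of all assignments is also found in the earlier work of Markey and Schnoebelen [MS03] on compressed paths. There the path is part of the input, so no formula has to enforce it. Bäckström and Jonsson [BJ12] continued the study of compact plans, but we know of no earlier proof of Theorem 1 other than the original one.

The proof given here is simpler in three respects.

**Hardness for LTL.** The original reduction interleaves the quantified variables with extra counter bits that mark the ends of blocks. It uses a base formula and an inductive formula, each in a universal and an existential version. We replace all of this by
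$$L_0=E,\qquad L_i=\neg x_1\wedge\cdots\wedge\neg x_i\wedge\neg(\neg x_i\,\mathbf U\,L_{i-1}),$$
where $E$ is the matrix of the QBF. The point is that a search only has to reach the *middle* of a block, and $x_i$ itself marks the middle. The last formula of the recurrence also initializes the counter.

**Membership.** The original proofs for QBF and LTL translate circuits into formulae, and the one for LTL then rests on the satisfiability algorithm of Sistla and Clarke [SC85]. We evaluate the candidate solution directly and need neither tool.

**Hardness for time/state plans.** A construction with four actions and an auxiliary block of variables becomes a walk on a grid with two moves. The resulting plan has a closed form, from which its small size is evident.

The reductions for the first and third rows were already short. They are Liberatore's, and are included to make the proof complete. The last section also recovers his PSPACE-hardness results for binary $k$. His comparisons between representations and his conditional results for binary $k$ are separate statements, which we do not treat.

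## 2 Preliminaries

We recall the three problems, and then the descriptions of their solutions. The definitions follow [Lib05].

### 2.1 QBF, Planning, and LTL

A *state* is a truth assignment to the variables of the instance at hand. QBFs are closed and in prenex form. Reductions are polynomial-time and many-one. We use two classical facts [SM73, Sto76, Wra76], in which $E$ is a propositional formula.

- Validity of $\exists X\forall Y.E$, with $|X|=|Y|$, is $\Sigma_2^p$-complete.
- Validity of $\forall x_n\exists x_{n-1}\cdots\forall x_2\exists x_1.E$, with $n\geq 2$ even, is PSPACE-complete.

A planning instance (called POLYPLAN in [Lib05]) consists of $n$ variables, an initial state, a goal state, and a list of actions. Each action is a circuit mapping states to states. A *plan* is a sequence $s_0,\ldots,s_N$ of distinct states that leads from the initial state to the goal, each step being the application of an action.

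An LTL formula is evaluated at a time $t\geq 0$ of an infinite sequence of states $s_0,s_1,\ldots$. Variables take their values from $s_t$, and boolean connectives have their usual meaning. The temporal operators are defined as follows.

- $\mathbf XA$ holds at $t$ if $A$ holds at $t+1$.
- $A\,\mathbf U\,B$ holds at $t$ if there is a *witness* $u\geq t$ such that $B$ holds at $u$ and $A$ holds at every $v$ with $t\leq v<u$.
- $\mathbf FA$ abbreviates $\mathsf{true}\,\mathbf U\,A$, and $\mathbf GA$ abbreviates $\neg\mathbf F\neg A$.

Negation binds more tightly than $\mathbf U$. A sequence is a *model* of the formulae that hold at time $0$.

### 2.2 Succinct Representations

A model of a QBF in the *directional* representation is a list of circuits. They compute each existential variable from the universal variables quantified before it, in such a way that the matrix is always true.

A finite sequence is described by its length, its first state, and a circuit of one of four kinds.

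**time/state:** the circuit maps $t$ to $s_t$;

**next state:** it maps $s_t$ to $s_{t+1}$, and no state may occur twice;

**time/action:** it maps $t$ to the index of the action applied at time $t$;

**next action:** it maps $s_t$ to that index.

All four kinds apply to plans. An LTL model is described by two finite sequences of the first or second kind: a possibly empty initial part, and a period that is repeated forever. Both are required to be as short as possible for that model.

The *size* of a description is its number of bits, with lengths written in binary. The proofs are insensitive to polynomial changes of this measure. One may instead count gates, input gates included, or add a copy of the actions to the description of a plan.

Every reduction in Sections 3 and 4 maps negative inputs to instances with no solution at all. It maps positive inputs to instances with a solution whose size is bounded by a fixed polynomial in the length of the input. The bound $k$ is always the value of this polynomial, so it can be written in unary.

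## 3 Succinct Trees

A strategy is correct when each of its plays is winning, and a single play is easy to check.

**Theorem 2** *For $k$ in unary, deciding whether a QBF has a directional model of size at most $k$ is $\Sigma_2^p$-complete.*

*Proof.* The question is whether there exist circuits of total size at most $k$ such that, for all values of the universal variables, these values and the outputs of the circuits satisfy the matrix. The final test takes polynomial time, so the problem is in $\Sigma_2^p$.

For hardness, $\exists X\forall Y.E$ has no model if it is not valid. If it is valid, it has a model made of $|X|$ constants. □

## 4 Succinct Sequences

The upper bounds of this section use one observation. Given a description and a time $t$ in binary, the state $s_t$ is computable in polynomial time in the time/state representation. In the other three it is computable in polynomial space: take $t$ steps from the first state, keeping only the current state and a counter. A description that names a nonexistent action along the way is rejected.

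### 4.1 Planning

We treat membership for the four representations together.

**Lemma 1** *For $k$ in unary, deciding the existence of a plan of size at most $k$ is in $\Sigma_2^p$ for the time/state representation, and in* PSPACE *for the other three.*

*Proof.* A described sequence is a plan if and only if it has the right endpoints and, for all $t<u\leq N$, we have $s_t\neq s_u$ and some action maps $s_t$ to $s_{t+1}$. In the time/state representation this is a universally quantified polynomial-time condition, and we quantify existentially over the description. In the other cases we loop over all descriptions of size at most $k$ and all pairs $t,u$ in polynomial space. □

For the first lower bound, we view the truth table of a matrix as a grid that has to be crossed along a single column.

**Theorem 3** *For $k$ in unary, deciding the existence of a plan of size at most $k$ in the time/state representation is $\Sigma_2^p$-complete.*

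*Proof.* Membership is in Lemma 1. Given $\exists X\forall Y.E$ with $|X|=|Y|=m$, let $M=2^m$ and read the assignments to $X$ and to $Y$ as integers below $M$. States are pairs $(x,y)$ of $(m+1)$-bit integers. The initial state is $(0,0)$ and the goal is $(M,M)$. There are two actions, each of which leaves the state unchanged when its condition fails:

*right*: add $1$ to $x$, if $x<M$ and $y\in\{0,M\}$;

*up*: add $1$ to $y$, if $x,y<M$ and $E(x,y)$ is true.

A plan raises $y$ from $0$ to $M$ in unit steps, and cannot change $x$ while $0<y<M$. These steps therefore lie in one column $c<M$, and $E(c,y)$ holds for all $y<M$. Thus the QBF is valid.

Conversely, given such a $c$, walk right to $(c,0)$, up to $(c,M)$, and right to $(M,M)$. The state at time $t\leq 2M$ is
$$(t-y,\;y),\qquad\text{where } y=\min(M,\max(0,t-c)).$$
These states are distinct, and a circuit of size polynomial in $m$ computes them from $t$. □

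In the other representations, a deterministic computation is described by its own transition function.

**Theorem 4** *For $k$ in unary, deciding the existence of a plan of size at most $k$ is* PSPACE-*complete in each of the next state, time/action, and next action representations.*

*Proof.* Membership is in Lemma 1. Take a deterministic polynomial-space machine that clears its tape and rewinds before accepting, so that it has a single accepting configuration. For a given input, let the states encode configurations in $n$ bits, with $n$ polynomial in the length of the input. The initial state is the starting configuration and the goal is the accepting one. The only action performs one step of the machine, leaving halted configurations unchanged.

If the machine does not accept, there is no plan. If it accepts, then by determinism its run repeats no configuration, so the run is a plan of fewer than $2^n$ steps. The action itself is a next state circuit for this plan. A constant circuit serves for both action representations. □

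### 4.2 Linear Temporal Logic

Membership rests on the standard fact that, in an ultimately periodic sequence, the witness of an until formula is never far away.

**Lemma 2** *For $k$ in unary, deciding whether an LTL formula $L$ has a model of size at most $k$ is in* PSPACE*, in both the time/state and the next state representation.*

*Proof.* Loop over all descriptions of size at most $k$. Let $\ell$ and $p\geq 1$ be the lengths of the initial part and of the period, and let $N=\ell+p$. The state $s_t$ is computable in polynomial space, after reducing $t-\ell$ modulo $p$ if $t\geq\ell$.

The side conditions are checked by exhaustive search. Repetitions, where forbidden, are found by comparing pairs of states. The two parts fail to be shortest exactly when some other pair $\ell'\leq\ell$, $1\leq p'\leq p$ satisfies $s_t=s_{t+p'}$ for all $\ell'\leq t<N$.

If $u\geq t+N$ is a witness for $A\,\mathbf U\,B$ at $t$, then so is $u-p$, because the suffixes starting at $u$ and at $u-p$ are equal. Hence only witnesses $u<t+N$ need be tried. With this restriction, the definition of truth in Section 2.1 is a recursive algorithm. Its depth is $O(|L|)$, and each call stores a subformula and a constant number of time points of value $O(|L|\cdot N)$. It therefore runs in polynomial space. □

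For hardness, consider a QBF $\forall x_n\exists x_{n-1}\cdots\forall x_2\exists x_1.E$. Since $\forall x\exists y$ means $\neg\exists x\neg\exists y$, its prefix is the iteration of the single operator $\neg\exists$. This is the familiar negamax view of a game [KM75]. The QBF is thus equivalent to the formula $F_n$ defined on the left below, and we imitate it by the LTL formula $L_n$ on the right:
$$
\begin{aligned}
F_0&=E, &\qquad L_0&=E,\\
F_i&=\neg\exists x_i.F_{i-1}, &\qquad L_i&=\neg x_1\wedge\cdots\wedge\neg x_i\wedge\neg(\neg x_i\,\mathbf U\,L_{i-1}).
\end{aligned}
$$
Since $L_{i-1}$ occurs only once in $L_i$, the formula $L_n$ has $|E|+O(n^2)$ symbols.

The *counter* is the sequence whose state $s_t$ makes $x_n\cdots x_1$ the binary expansion of $t \bmod 2^n$, with $x_1$ least significant. Figure 1 shows how the formulae behave on it.

| | $t=0$ | $t=1$ | $t=2$ | $t=3$ |
|---|---|---|---|---|
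| $x_2x_1$ | 00 | 01 | 10 | 11 |
| $L_0$ | $e_0$ | $e_1$ | $e_2$ | $e_3$ |
| $L_1$ | $\neg(e_0\vee e_1)$ | false | $\neg(e_2\vee e_3)$ | false |
| $L_2$ | $(e_0\vee e_1)\wedge(e_2\vee e_3)$ | false | false | false |

Figure 1: The case $n=2$, where $e_t$ is the value of $E$ in $s_t$.

**Lemma 3** *On the counter, for $0\leq i\leq n$, the formula $L_i$ holds at time $t$ if and only if $2^i$ divides $t$ and $s_t$ satisfies $F_i$.*

*Proof.* This is immediate for $i=0$. Let $i\geq1$ and $h=2^{i-1}$. The first $i$ conjuncts of $L_i$ hold exactly when $2^i$ divides $t$, so assume that it does. Then $x_i$ is false at $t,\ldots,t+h-1$ and true at $t+h$. Hence $\neg x_i\,\mathbf U\,L_{i-1}$ holds at $t$ if and only if $L_{i-1}$ holds at one of $t,\ldots,t+h$. The only multiples of $h$ in this range are $t$ and $t+h$, so by induction this means that $s_t$ or $s_{t+h}$ satisfies $F_{i-1}$. These two states differ exactly in $x_i$. The until formula therefore has the value of $\exists x_i.F_{i-1}$ in $s_t$, and its negation has the value of $F_i$. □

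It remains to exclude every model other than the counter.

**Theorem 5** *For $k$ in unary, deciding whether an LTL formula has a model of size at most $k$ is* PSPACE-*complete, in both the time/state and the next state representation.*

*Proof.* Membership is Lemma 2. For hardness, map the QBF above to
$$L\;=\;L_n\wedge\mathbf G\bigwedge_{i=1}^n\Big((x_i\not\equiv\mathbf Xx_i)\equiv\bigwedge_{j<i}x_j\Big),$$
where the empty conjunction is true. The conjunct $L_n$ makes all variables false at time $0$. The other conjunct says that a bit changes exactly when all lower bits are $1$, which is the rule for adding one modulo $2^n$. So the counter is the only possible model of $L$. By Lemma 3 with $i=n$ and $t=0$, it is a model if and only if the QBF is valid.

The counter has an empty initial part and a period of $2^n$ distinct states. Its time/state circuit is the identity and its next state circuit is an incrementer, so both descriptions have size polynomial in $n$. □

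Theorems 2–5 together prove Theorem 1.

## 5 Binary Notation

The lower bounds for binary $k$, which are Theorems 8, 20 and 26 of [Lib05], now follow. As in that paper, the point is that an exponential bound is no restriction.

**Corollary 1** *If $k$ is given in binary, each problem of Theorem 1 is* PSPACE-*hard.*

*Proof.* For the last two rows, rewrite $k$ in binary in the reductions above. For the first two, a function with at most $r$ input and $r$ output bits has a circuit of size $2^{O(r)}$, and a plan over $n$ variables has at most $2^n$ states. Every solvable instance $I$ thus has a solution of size at most $k=2^{q(|I|)}$, for a fixed polynomial $q$. With this $k$, the two problems become QBF validity and plan existence. Both are PSPACE-hard, the latter by the reduction of Theorem 4. □

## References

[BJ12] C. Bäckström and P. Jonsson. Algorithms and limits for compact plan representations. *Journal of Artificial Intelligence Research*, 44, 2012. arXiv:1401.5848.

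[KM75] D. E. Knuth and R. W. Moore. An analysis of alpha-beta pruning. *Artificial Intelligence*, 6(4):293–326, 1975.

[Lib05] P. Liberatore. Complexity issues in finding succinct solutions of PSPACE-complete problems. arXiv:cs/0503043, 2005.

[MS03] N. Markey and Ph. Schnoebelen. Model checking a path. In *Proceedings of CONCUR 2003*, LNCS 2761, pages 251–265, 2003.

[SC85] A. P. Sistla and E. M. Clarke. The complexity of propositional linear temporal logics. *Journal of the ACM*, 32(3):733–749, 1985.

[SM73] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *Proceedings of STOC 1973*, pages 1–9, 1973.

[Sto76] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1976.

[Wra76] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):23–33, 1976.
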